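\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Leray-Schauder Mappings with a Single Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Leray-Schauder mapping encodes a function by finitely many weights divided by their sum. Networks with a single hidden layer can reproduce it on a H\"older ball to any accuracy $\eta$, and we determine what this costs. If the normalizing sum varies by a bounded factor, then $\exp(\eta^{-c})$ neurons are necessary. If it may vary widely, then $\exp(O(\log^3(1/\eta)))$ neurons suffice. This order is optimal for all activations and weights, unless the sum varies by a doubly exponential factor. For two centers in $L^2$, the transition between the two regimes occurs when the sum varies by the factor $\exp((\frac1{3\pi^2}+o(1))\log^3(1/\eta))$.
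\end{abstract}

\maketitle

\section{Introduction}

Most architectures for operator learning begin by replacing the input function with finitely many numbers. DeepONet \cite{DeepONet} uses its values at fixed sensors. The Leray-Schauder neural operator of Zappala \cite{Z,Zproj} uses the weights $\mu_i/\sum_j\mu_j$, where $\mu_i$ is a hat function of the distance from the input to the $i$-th point of an $\epsilon$-net. Lemma~2.4 and Proposition~2.6 of \cite{Z} show that very simple networks can compute this encoder: on a H\"older ball, the $\mu_i$ may be replaced by networks $F^i$ with a single hidden layer, at the price of an arbitrarily small error $\eta$. No bound on the number of neurons is given there. This article asks how small that number can be made.

Since the encoder is one explicit map, lower bounds for whole classes of operators, such as those of \cite{LS}, do not answer the question. Results on depth separation are closer. Radial functions can require exponentially many neurons in one hidden layer \cite{ES,Dan}, even when their profile has a single corner \cite{SES}, and further separations have been obtained in \cite{SRV,BGO,Prod}. These results concern a single network, however, whereas a Leray-Schauder mapping divides by $\sum_jF^j$. The $F^i$ therefore need not resemble the $\mu_i$ at all. Division can be very effective. Newman \cite{New} approximated $|t|$ to accuracy $\eta$ by rational functions of degree $O(\log^2(1/\eta))$, a fact exploited for threshold functions in \cite{BRS,KOS} and for neural networks in \cite{Tel}; see also \cite{BNT,TT}.

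We show that normalization lowers the cost from exponential to quasi-polynomial, and no further. Let $N$ be the width of the $F^i$, and let $\kappa$ be the ratio of the largest to the smallest value of $|\sum_jF^j|$. For $1<p<\infty$ and every Leray-Schauder mapping in $L^p$ that has a corner inside the H\"older ball,
\[
\inf\ N\log(2\kappa)=\exp\big(\Theta(\log^3(1/\eta))\big).
\]
Here $\log(2\kappa)$ counts the digits spanned by the denominator, and the lower bound places no other restriction on weights or activations. In $L^2$ we determine the constant in the exponent up to a factor less than $27/4$. It is proportional to the number of spheres of the net that cross at one point. We also show that the saving requires a badly conditioned denominator. For two centers in $L^2$, the required width drops from $\exp(\eta^{-\Theta(1)})$ to quasi-polynomial exactly when $\log\kappa$ passes $\frac1{3\pi^2}\log^3(1/\eta)$.

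The closest earlier lower bound is that of Bun, Mande and Thaler \cite{BMT}. Building on \cite{For,RS}, they used rational approximation at constant accuracy to show that intersections of two majorities on $k$ bits have sign-rank $k^{\Omega(\log k)}$. Rank bounds for a different normalized model, kernel attention, appear in \cite{Opa}. We know of no earlier superpolynomial bound for quotients of shallow networks with arbitrary activations. Our proof takes the restriction to a product of spheres from Daniely \cite{Dan}, a rescaling from Forster \cite{For}, and a logarithmic integral from Newman \cite{New}. The new step is to count the complex zeros of a spherical mean of the squared denominator. This accounts for the accuracy and the number of corners at once, and it gives the exact threshold.

The article is organized as follows. In Section~\ref{sec:lower} we fix the setting and prove the lower bounds. In Section~\ref{sec:algo} we construct networks that match them. In Section~\ref{sec:ex} we compare the regimes on examples and state what remains open.

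\section{Theoretical Construction}\label{sec:lower}

We first recall the setting of \cite{Z}. Let $\Omega=[0,1]^d$, $s>0$ and $1<p<\infty$. Let $B_\rho$ be the open ball of radius $\rho$ in the H\"older space $C^s(\Omega)$ of total smoothness $s$. The closed ball $\mathbb K=\bar B_\rho$ is compact in $C(\Omega)$. Fix linearly independent centers $x_1,\dots,x_n\in C^s(\Omega)$ whose open $L^p$-balls of radius $\epsilon$ cover $\mathbb K$. The Leray-Schauder mapping is
\[
P_n(x)=\sum_{i=1}^n\frac{\mu_i(x)\,x_i}{\sum_j\mu_j(x)},\qquad \mu_i(x)=(\epsilon-\|x-x_i\|_p)_+ .
\]
By compactness, $\sum_j\mu_j$ is bounded away from zero on $\mathbb K$.

A \emph{neuron} is a function $x\mapsto\sigma(\ell(x))$, where $\ell$ is a linear functional and $\sigma:\mathbb R\to\mathbb R$ is continuous. Each neuron may have its own $\sigma$, which absorbs its bias and output weight. A \emph{realization of width $N$ and accuracy $\eta$} consists of functions $F^1,\dots,F^n$, each a sum of $N$ neurons, such that $\mathcal D=\sum_jF^j$ has no zero on $\mathbb K$ and
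\[
\Big\|P_n(x)-\sum_{i=1}^n\frac{F^i(x)\,x_i}{\mathcal D(x)}\Big\|_p\le\eta\qquad(x\in\mathbb K).
\]
Its \emph{range} is $\kappa=\sup_{\mathbb K}|\mathcal D|/\inf_{\mathbb K}|\mathcal D|$. Since $\mathbb K$ is convex, $\mathcal D$ has constant sign. The networks of \cite[Proposition~2.6]{Z} are realizations in which every $\ell$ is a combination of point values.

Put $\Phi_i(x)=\|x-x_i\|_p^p$. The corners of $P_n$ that matter lie on the spheres $\Sigma_i=\{\Phi_i=\epsilon^p\}$. For $m\ge1$ we consider two conditions.
\begin{itemize}
\item[$(T_m)$] Some $x_*\in B_\rho$ lies on exactly $m$ of the spheres, and the corresponding derivatives $\Phi_i'(x_*)$ are linearly independent.
\item[$(M_m)$] No point of $\mathbb K$ lies on more than $m$ of the spheres.
\end{itemize}

\begin{remark}\label{rem:T}
Condition $(M_{n-1})$ holds because the open balls cover $\mathbb K$. Condition $(T_1)$ holds as soon as some $\Sigma_i$ meets $B_\rho$, and in particular whenever $\epsilon<\rho$. Indeed, let $V$ be spanned by a point of $\Sigma_i\cap B_\rho$ and the centers. Suppose that another sphere $\Sigma_j$ contains an open piece of $\Sigma_i\cap V$. At every point $x$ of that piece the two spheres are tangent in $V$, so strict convexity gives $x-x_i=\pm(x-x_j)$. This holds for at most one $x$. Hence the other spheres are nowhere dense in $\Sigma_i\cap V$.
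\end{remark}

Throughout, $\eta$ is small and $L=\log(1/\eta)$. Constants and $o(\cdot)$ terms may depend on the data above and on fixed exponents, but never on the realization. In this section we fix positive exponents $\gamma,\beta,\nu,c$ with
\[
c<\min(\gamma,\nu),\qquad \theta:=1-\beta-\nu>0,
\]
to be optimized at the end, and we put
\[
k=\lfloor\eta^{-\gamma}\rfloor,\quad w=\eta^\beta,\quad\lambda=\eta^\nu,\quad\tau_i=3i\lambda,\quad\lambda_0=(3m+1)\lambda .
\]
Let $\mathbb S$ be the unit sphere of $\mathbb R^k$ with its uniform probability measure. A kernel on $\mathbb S\times\mathbb S$ has \emph{rank} at most $r$ if it is a sum of $r$ products $a(u)b(v)$ of continuous functions. We say that $f:[-1,1]\to[0,1]$ \emph{has $m$ corners} if, for each $i\le m$, there are polynomials $f_i^+,f_i^-$ of bounded degree such that, for both signs and $0\le y\le\lambda$,
\begin{equation}\label{eq:corner}
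|(f-f_i^\pm)(\tau_i\pm y)|\le C\eta,\qquad \frac{wy}{C}-C\eta\le|(f-f_i^\mp)(\tau_i\pm y)|\le C .
\end{equation}
The first step turns a realization into a quotient of kernels of low rank.

\begin{lemma}\label{lem:restrict}
Assume $(T_m)$ and $\beta>\gamma(2s/d+1)$. If $p\ne2$, assume also $3\beta\ge2+\gamma$. Given a realization of width $N$, accuracy $\eta$ and finite range $\kappa$, there are a function $f$ with $m$ corners and kernels $F,G$, polynomial in $u$ and of rank at most $\eta^{-O(1)}N\log(2\kappa)$, such that $1/\kappa\le G\le1$ and
\begin{equation}\label{eq:quot}
|F(u,v)-f(u\cdot v)G(u,v)|\le C\eta\,G(u,v)\qquad(u,v\in\mathbb S).
\end{equation}
\end{lemma}

\begin{proof}
Number the centers so that $x_*$ lies on $\Sigma_1,\dots,\Sigma_m$, and fix an interior point $\xi_0$ of $\Omega$. Smooth functions that vanish near $\xi_0$ are dense in $L^p$. So there is an $m$-dimensional space $\mathcal E$ of such functions on which $(\Phi_i'(x_*))_{i\le m}$ is invertible. By the implicit function theorem, the effect on $\Phi_1,\dots,\Phi_m$ of adding a small bump at $\xi_0$ can be cancelled by an element of $\mathcal E$. We may therefore assume that $x_*(\xi_0)\ne x_i(\xi_0)$ for all $i\le n$. Fix a cube $Q$ around $\xi_0$ on which the elements of $\mathcal E$ vanish and every $|x_*-x_i|$ is bounded below.

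Place in $Q$ at least $2^nk+n$ congruent smooth bumps with disjoint supports of diameter comparable to $k^{-1/d}$. Every $y$ in their span satisfies
\begin{equation}\label{eq:bumps}
\|y\|_\infty\le Ck^{1/2}\|y\|_2,\qquad\|y\|_{C^s}\le Ck^{s/d+1/2}\|y\|_2 .
\end{equation}
A quadratic form on a Euclidean space of even dimension is a multiple of the squared norm on some subspace of half the dimension. To see this, pair the eigenvectors above the median eigenvalue with those below, and choose in each plane a unit vector at which the form takes the median value. Applying this $n$ times, we find a $k$-dimensional subspace $V$ of the span of the bumps on which, for all $i\le n$,
\[
\Phi_i'(x_*)y=0,\qquad \frac{p(p-1)}2\int_Q|x_*-x_i|^{p-2}y^2=a_i\|y\|_2^2,\qquad a_i\asymp1 .
\]
For $e\in\mathcal E$ and uniformly small $y\in V$ the supports are disjoint, so Taylor's formula gives
\[
\Phi_i(x_*+e+y)=\Phi_i(x_*+e)+a_i\|y\|_2^2+O(\|y\|_\infty\|y\|_2^2).
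\]
There is no remainder when $p=2$.

By the inverse function theorem, choose $e=O(w)$ in $\mathcal E$ with $\Phi_i(x_*+e)=\epsilon^p-2a_iw(1+\tau_i)$ for $i\le m$. Identify $\mathbb S$ with the $L^2$ unit sphere of $V$, and put
\[
x(u,v)=x_*+e+\sqrt w\,(u+v).
\]
By \eqref{eq:bumps} and the assumptions on $\beta$, we have $x(u,v)\in B_\rho$ and $\Phi_i(x(u,v))=\varphi_i(u\cdot v)+O(\eta)$, where $\varphi_i$ is affine with slope $2a_iw$. For $i\le m$ we have $\varphi_i(\tau_i)=\epsilon^p$. For $i>m$, the function $\varphi_i$ stays away from $0$ and $\epsilon^p$. Take $j>m$ with $\mu_j(x_*)>0$, and define
\[
f=\frac{\epsilon-\varphi_j^{1/p}}{\sum_l(\epsilon-\varphi_l^{1/p})_+}.
\]
This function is $O(1)$-Lipschitz. On each side of $\tau_i$, within distance $\lambda$, the set of positive terms in the denominator is constant, and the two sets differ only by the index $i$. The two resulting smooth expressions have the form $\phi(wt)$, where the derivatives of $\phi$ near $0$ are bounded uniformly in $\eta$. Their difference has modulus comparable to $w|t-\tau_i|$. Their Taylor polynomials of degree $\lceil1/\beta\rceil$ therefore satisfy \eqref{eq:corner}.

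Put $F_0=F^j(x(u,v))$ and $G_0=\mathcal D(x(u,v))$, multiplied by a common constant so that $1/\kappa\le G_0\le1$. Since the centers are linearly independent, \eqref{eq:quot} holds for $F_0,G_0$. Obtain $F,G$ by averaging in the first variable against the probability density in $u'$ proportional to
\[
\Big(\frac{1+u\cdot u'}2\Big)^{D_0}=\Big(1-\frac{|u-u'|^2}4\Big)^{D_0}.
\]
Comparison with the cap of radius $\eta/2$ shows that $\{|u-u'|>\eta\}$ has mass at most $(C/\eta)^ke^{-D_0\eta^2/8}$. This is below $\eta/\kappa$ for some integer $D_0\le\eta^{-O(1)}\log(2\kappa)$. As $f$ is Lipschitz and $G\ge1/\kappa$, the inequality \eqref{eq:quot} persists with a larger constant.

Finally, each neuron depends on $u$ only through some $\alpha\cdot u$. Its average is a polynomial of degree at most $D_0$ in $u$, invariant under the orthogonal maps fixing $\alpha$. On $\mathbb S$ it is thus a polynomial of degree at most $D_0$ in $\alpha\cdot u$, with coefficients continuous in $v$. Hence $F$ and $G$ have rank at most $nN(D_0+1)$.
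\end{proof}

For a kernel $H$, let $\overline H(t)$ be its mean over the pairs with $u\cdot v=t$. Near $t=0$, such means are extremely close to polynomials of small degree.

\begin{lemma}\label{lem:mean}
Let $D=\lceil L^{2.2}\rceil$. There is $R=\eta^{c+o(1)}$ with the following property. If $|H|\le4$ and $H$ has rank at most $\exp(2\eta^{-c})$, then on $[-R,R]$ the function $\overline H$ is within $\exp(-L^{3.1})$ of a real polynomial of degree at most $D$.
\end{lemma}

\begin{proof}
We use two classical formulas \cite{Mul}. The mean of $a(u)b(v)$ is $\sum_l\langle a_l,b_l\rangle Q_l(t)$, where $a_l,b_l$ are the components of $a,b$ in the spherical harmonics of degree $l$. Moreover
\[
Q_l(t)=\mathbb E\,(t+\mathrm i\sqrt{1-t^2}\,\xi)^l,
\]
a polynomial of degree $l$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. For $|t|\le1/2$ it follows that
\[
|Q_l(t)|\le2^{-l/2}+\mathbb P(|\xi|>1/2)\le2^{-l/2}+2e^{-(k-1)/8}.
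\]
The singular values of $H$ have sum at most $4\exp(\eta^{-c})$, by the Cauchy-Schwarz inequality. Hence $\overline H=\sum_lc_lQ_l$ with $\sum_l|c_l|\le4\exp(\eta^{-c})$.

Truncate this series at degree $D_1=\lceil10\eta^{-c}\rceil$. Since $c<\gamma$, the error on $[-1/2,1/2]$ is at most $\exp(-\eta^{-c})$. The truncation is therefore bounded by $5$ on that interval. By Bernstein's bound on ellipses, it is bounded by an absolute constant on the disc $|z|\le1/D_1$. By Cauchy's estimates, its Taylor polynomial of degree $D$ has the required accuracy for $R=\exp(-L^{0.9})/D_1$.
\end{proof}

For a polynomial $U(y)=a\prod_z(y-z)$ and $b>0$, put $M_b(U)=|a|\prod_z\max(b,|z|)$, and let $Z_U(b)$ be the number of zeros with $|z|\le b$. Then
\begin{equation}\label{eq:jensen}
\log\frac{M_b(U)}{M_{b'}(U)}=\int_{b'}^bZ_U(y)\,\frac{dy}y\qquad(0<b'<b).
\end{equation}
If $E\subset[-b,b]$ has measure at least $b/2$, then
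\begin{equation}\label{eq:remez}
e^{-C\deg U}M_b(U)\le\sup_E|U|\le2^{\deg U}M_b(U),
\end{equation}
because the mean of $\log|y-z|$ over $E$ is at least $\log\max(b,|z|)-C$. The next lemma shows that resolving a corner forces many zeros.

\begin{lemma}\label{lem:zeros}
Let $B,U_+,U_-$ be real polynomials of degree at most $D'$, and let $0<\zeta<b\le1\le K$. Suppose that, for both signs and all $y\in[\zeta,b]$ outside a set of measure at most $\zeta$,
\[
0<y^2B(\pm y)\le U_\pm(\pm y)\le KB(\pm y),\qquad|U_\mp(\pm y)|\le\zeta^2B(\pm y).
\]
Put $\Lambda=\log(b/\zeta)$. If $1\le h\le\Lambda-2$, then, with an absolute constant $C$,
\[
Z_B(b)\ge\frac2{\pi^2}(\Lambda-h)^2-C-C\,\frac{D'+\log(K/\zeta)}h .
\]
\end{lemma}

\begin{proof}
Let $E$ be the set where the hypotheses hold, and put $b'=be^{-h}$. For almost every $y\in E$,
\[
4\log\frac y\zeta\le\log\Big|\frac{U_+(y)\,U_-(-y)}{U_+(-y)\,U_-(y)}\Big|\le\sum_z\log\frac{y+|z|}{|y-|z||},
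\]
where $z$ runs over the zeros of $U_+U_-$. Multiply by $\omega(y)=\min(h,\log_+(b/y))$ and integrate over $E$ against $dy/y$. The left side gives at least $2h(\Lambda-h)^2-4h$, already from $E\cap[\zeta,b']$. The terms on the right are nonnegative, $\omega$ is $1$-Lipschitz in $\log y$, and
\begin{equation}\label{eq:coth}
\int_{-\infty}^\infty\log\coth\frac{|v|}2\,dv=\frac{\pi^2}2 .
\end{equation}
Substituting $y=|z|e^v$, we see that each zero contributes at most $\frac{\pi^2}2\omega(|z|)+C$. Since $\omega(|z|)=\log\frac{\max(b,|z|)}{\max(b',|z|)}$, we obtain
\[
2h(\Lambda-h)^2-4h\le\frac{\pi^2}2\sum_\pm\log\frac{M_b(U_\pm)}{M_{b'}(U_\pm)}+CD'.
\]
Apply \eqref{eq:remez} on $\pm E$ and on $\pm(E\cap[\zeta,b'])$. These sets are large enough because $b'\ge e^2\zeta$. We get
\[
M_b(U_\pm)\le e^{CD'}KM_b(B),\qquad M_{b'}(U_\pm)\ge e^{-CD'}\zeta^2M_{b'}(B).
\]
Finally $\log(M_b(B)/M_{b'}(B))\le hZ_B(b)$ by \eqref{eq:jensen}, and the claim follows.
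\end{proof}

These zeros force the denominator to be very small, both at typical pairs $(u,v)$ and, even more so, at the corners.

\begin{proposition}\label{prop:small}
Let $f$ have $m$ corners. Let $F,G$ have rank at most $\exp(\eta^{-c})$ and satisfy $0\le G\le1$ and \eqref{eq:quot}. Put $\Gamma=\frac{2m}{\pi^2}\theta^2(\nu-c)$. Then
\begin{align}
\max_{|t|\le\lambda_0}\overline{G^2}(t)&\le\exp\big(-(\Gamma-o(1))L^3\big),\label{eq:typical}\\
\overline{G^2}(\tau_1)&\le\exp\Big(-\Big(\Gamma+\frac{2\theta^3}{3\pi^2}-o(1)\Big)L^3\Big).\label{eq:atcorner}
\end{align}
\end{proposition}

\begin{proof}
We may assume that the maximum in \eqref{eq:typical} is at least $\exp(-(\Gamma+1)L^3)$, since otherwise both claims hold. Let $B_0,B_1,B_2$ be the polynomials that Lemma~\ref{lem:mean} gives for $G^2,FG,F^2$, and put $Z=Z_{B_0}(2\lambda_0)$. As $|B_0|\le2$ on $[-R,R]$, the relations \eqref{eq:jensen} and \eqref{eq:remez} give
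\begin{equation}\label{eq:Z}
\max_{|t|\le\lambda_0}|B_0|\le2^DM_{2\lambda_0}(B_0)\le e^{CD}(2\lambda_0/R)^Z=e^{CD}\eta^{(\nu-c+o(1))Z}.
\end{equation}
Our assumption therefore implies $Z=O(L^2)$ and $M_{2\lambda_0}(B_0)\ge e^{-O(L^3)}$.

Call $t\in[-\lambda_0,\lambda_0]$ regular if it is at distance at least $\eta^2$ from every zero of $B_0$. The other points have measure at most $2D\eta^2$. At a regular point,
\[
|B_0(t)|\ge2^{-D}\eta^{2Z}M_{2\lambda_0}(B_0)\ge e^{-O(L^3)}.
\]
Hence $B_0(t)>0$, and the errors in Lemma~\ref{lem:mean} are $o(\eta^2B_0(t))$. For bounded $a$ and regular $t$ it follows that
\[
(B_2-2aB_1+a^2B_0)(t)=\overline{(F-aG)^2}(t)+o(\eta^2B_0(t)).
\]
By \eqref{eq:quot}, the mean on the right lies between $(|f(t)-a|-C\eta)_+^2\,\overline{G^2}(t)$ and $(|f(t)-a|+C\eta)^2\,\overline{G^2}(t)$. For $i\le m$, put
\[
B(y)=B_0(\tau_i+y),\qquad U_\pm(y)=\frac{C_1}{w^2}\big(B_2-2f_i^\mp B_1+(f_i^\mp)^2B_0\big)(\tau_i+y).
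\]
Choose first $C_1$ and then $C_2$ large. By \eqref{eq:corner}, the hypotheses of Lemma~\ref{lem:zeros} hold with $\zeta=C_2\eta/w$, $K=C_2/w^2$, $D'=D+O(1)$ and any $b\in(\zeta,\lambda]$. Taking $h=\sqrt L$, we obtain, uniformly in $b$,
\begin{equation}\label{eq:count}
Z_B(b)\ge\frac2{\pi^2}\log^2\frac b\zeta-o(L^2).
\end{equation}
When $\log(b/\zeta)<h+2$ this bound is trivial.

Now $\log(\lambda/\zeta)=\theta L+O(1)$, and the $m$ discs $|z-\tau_i|\le\lambda$ are disjoint and lie in $|z|\le\lambda_0$. Thus $Z\ge(2m\theta^2/\pi^2-o(1))L^2$, and \eqref{eq:Z} gives \eqref{eq:typical}. For $i=1$, inserting \eqref{eq:count} in \eqref{eq:jensen} gives
\[
|B_0(\tau_1)|\le M_\zeta(B)\le M_\lambda(B)\exp\Big(-\Big(\frac{2\theta^3}{3\pi^2}-o(1)\Big)L^3\Big).
\]
Since $M_\lambda(B)\le e^{CD}\max_{|t|\le\lambda_0}|B_0|$, this proves \eqref{eq:atcorner}.
\end{proof}

We can now prove the lower bounds.

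\begin{theorem}\label{thm:lower}
Assume $(T_m)$. If $p=2$, put
\[
A=\frac{8md}{27\pi^2(4s+3d)},\qquad A'=\frac m{3\pi^2}\Big(\frac{2m}{3m-1}\Big)^2 .
\]
If $p\ne2$, put $A=\frac{md}{256\pi^2(2s+d)}$ and divide $A'$ by $27$.
\begin{enumerate}
\item[(a)] Every realization of accuracy $\eta$ satisfies $N\log(2\kappa)\ge\exp((A-o(1))L^3)$.
\item[(b)] For every $\delta>0$ there is $c_\delta>0$ such that, for small $\eta$, every realization of accuracy $\eta$ with $\log\kappa\le(A'-\delta)L^3$ has width $N\ge\exp(\eta^{-c_\delta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $N\log(2\kappa)\le\exp(L^4)$. Take $\nu<\gamma/2$, and let $F,G$ be given by Lemma~\ref{lem:restrict}. Write $G(u,v)=\langle a(u),b(v)\rangle$, where $a:\mathbb S\to\mathbb R^r$ has linearly independent polynomial components and $r\le\eta^{-O(1)}N\log(2\kappa)$. Since $G>0$, neither $a$ nor $b$ vanishes.

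We apply Forster's rescaling \cite{For}, whose proof is short in this setting. For $\det T=1$, let $J(T)=\int\log|Ta(u)|\,du$. A polynomial that is not identically zero on $\mathbb S$ vanishes only on a null set. By compactness there is therefore $\delta_0>0$ such that $\{|e\cdot a|\le\delta_0\}$ has measure at most $1/(2r)$ for every unit vector $e$. Let $e$ be a top right singular vector of $T$. Then $|Ta|\ge\delta_0\|T\|$ outside that set, and $|Ta|\ge\|T\|^{1-r}|a|$ everywhere. Hence $J(T)-\frac12\log\|T\|$ is bounded below, and $J$ attains its minimum. At a minimizer, differentiation in traceless directions shows that $\hat a=Ta/|Ta|$ satisfies $\int\hat a\hat a^\top=I/r$.

Divide both kernels by $|Ta(u)|\,|T^{-\top}b(v)|$. This preserves their ranks and \eqref{eq:quot}, and now $0<G\le1$ and $\iint G^2=1/r$. The pairs with $|u\cdot v|>\lambda$ have measure at most $2e^{-k\lambda^2/2}$, which is less than $1/(2r)$ because $\nu<\gamma/2$. Thus $\max_{|t|\le\lambda}\overline{G^2}\ge1/(2r)$, and \eqref{eq:typical} yields
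\[
N\log(2\kappa)\ge\exp((\Gamma-o(1))L^3).
\]
As $c\to0$ and $\nu\to\gamma/2$, the constant $\Gamma$ tends to $\frac m{\pi^2}\gamma(1-\beta-\gamma/2)^2$. For $p=2$, take $\gamma=\frac{2d}{3(4s+3d)}$ and let $\beta$ decrease to $\gamma(2s/d+1)$, so that $\beta+\gamma/2\to1/3$. For $p\ne2$, take $\gamma=\frac d{4(2s+d)}$ and $\beta=3/4$, so that $1-\beta-\gamma/2\ge1/8$. These choices give the stated values of $A$.

(b) Suppose that $\log\kappa\le A'L^3$ and $N\le\exp(\eta^{-c/2})$. The kernels of Lemma~\ref{lem:restrict} then satisfy the hypotheses of Proposition~\ref{prop:small}, without any rescaling. Since $\overline{G^2}\ge\kappa^{-2}$, the bound \eqref{eq:atcorner} gives
\[
\log\kappa\ge\frac1{\pi^2}\Big(m\theta^2(\nu-c)+\frac{\theta^3}3-o(1)\Big)L^3,\qquad\nu=1-\beta-\theta .
\]
Let $\gamma$ and $c$ tend to $0$. Let $\beta$ decrease to $\beta_0$, where $\beta_0=0$ if $p=2$ and $\beta_0=2/3$ otherwise, and let $\theta\to\frac{2m}{3m-1}(1-\beta_0)$. The coefficient of $L^3$ tends to
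\[
\frac{4m^3(1-\beta_0)^3}{3\pi^2(3m-1)^2}=A'.
\]
Fix admissible exponents for which it exceeds $A'-\delta$, and take $c_\delta=c/2$.
\end{proof}

\begin{remark}
The proof of \cite[Lemma~2.4]{Z} approximates each $\mu_i$ separately. The denominator is then close to $\sum_j\mu_j$, so $\kappa$ stays bounded. By part (b), single hidden layer networks obtained in that way need $\exp(\eta^{-c})$ neurons for some $c>0$.
\end{remark}

\section{Algorithm}\label{sec:algo}

We now construct much smaller realizations by letting the normalization carry out the division in a rational approximation. Clearing the denominators of Newman's approximants is the device used in \cite{BRS,KOS}. In this section we fix one activation $\sigma\in C^\infty(\mathbb R)$ that is not a polynomial. All neurons have the form $a\sigma(\ell(x)+b)$, with $\ell$ a combination of point values.

A \emph{ridge polynomial} is a polynomial in one such functional $\ell$. We use two standard facts \cite{Pin}. First, a polynomial of degree at most $D$ in $M$ functionals is a sum of $\binom{M+D}M$ multiples of powers $(\ell+b)^D$, because these powers span the space of all such polynomials. Second, each power is a uniform limit on $\mathbb K$ of sums of $D+1$ neurons, obtained from $D$-th differences of $\sigma$ at a point where $\sigma^{(D)}\ne0$. Sufficiently small uniform errors change the accuracy and the range arbitrarily little. It is therefore enough to build the $F^i$ from ridge polynomials.

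We need Newman's polynomial with the tapered nodes familiar from best approximation \cite{Sta,TNW}. Let $z_j=\eta\exp(\pi\sqrt{2j})$ for $1\le j\le M$, where $M=O(L^2)$ is the last index with $z_j\le e^{\sqrt L}$. Put
\[
\chi(t)=\prod_{j=1}^M(z_j+t),\qquad g(t)=\chi(t)^2+\chi(-t)^2 .
\]

\begin{lemma}\label{lem:newman}
Uniformly for $|t|\le1$, we have $g(t)\ge|t|^{2M}$ and
\[
|t|\,\Big|\frac{\chi(t)^2}{g(t)}-\mathbf 1_{t>0}\Big|\le\eta^{1-o(1)},\qquad e^{-(\frac1{3\pi^2}+o(1))L^3}\le g(t)\le e^{o(L^3)} .
\]
\end{lemma}

\begin{proof}
The bounds on $g$ follow from $\chi(|t|)^2\le g(t)\le2\chi(|t|)^2$ and
\[
\sum_j\log\frac1{z_j}=\int_0^L(L-v)\,\frac{v\,dv}{\pi^2}+o(L^3)=\frac{L^3}{6\pi^2}+o(L^3).
\]
For the remaining bound we may assume $t>0$, by symmetry. Fix $\delta>0$. If $t\le\eta^{1-\delta}$, the error is at most $\eta^{1-\delta}$. Otherwise $v=\log(t/\eta)$ lies in $[\delta L,L]$, and
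\[
\log\Big|\frac{\chi(t)}{\chi(-t)}\Big|=\sum_j\log\coth\frac{|\pi\sqrt{2j}-v|}2 .
\]
Within any fixed distance $K$ of $v$, the points $\pi\sqrt{2j}$ have gaps $(1+o(1))\pi^2/v$. Keep only these terms, cap each at $K$, and compare with a Riemann integral. Letting $K\to\infty$ and using \eqref{eq:coth}, we find that the sum is at least $v/2-o(L)$. Hence $t\,\chi(-t)^2/\chi(t)^2\le\eta^{1-o(1)}$. As $\delta$ was arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $1<p<\infty$ there are realizations of accuracy $\eta$, with activation $\sigma$ and using $\eta^{-O(1)}$ point values, such that $\log N$ and $\log\kappa$ are $O(L^3)$. If $p=2$ and $(M_m)$ holds, they can be chosen with
\[
\log\kappa\le\Big(\frac m{3\pi^2}+o(1)\Big)L^3,\qquad\log N\le\Big(\frac{2md}{3\pi^2(4s+d)}+o(1)\Big)L^3 .
\]
\end{theorem}

\begin{proof}
It suffices to reach accuracy $\eta^{1-o(1)}$, since this changes $L$ by a factor $1+o(1)$. Suppose that on $\mathbb K$ we have approximations
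\[
S_i=\Phi_i+O(\eta^p),\quad S_i\ge0,\qquad \Delta_i=\epsilon-S_i^{1/p}+O(\eta).
\]
Put $t_i=(\epsilon^p-S_i)/C_0$, where the constant $C_0$ makes $|t_i|\le1$. Then $\Delta_i\mathbf 1_{t_i>0}=\mu_i+O(\eta)$ and $|\Delta_i|\le C|t_i|+C\eta$. By Lemma~\ref{lem:newman}, $\Delta_i\chi(t_i)^2/g(t_i)$ is within $\eta^{1-o(1)}$ of $\mu_i$. Consequently the functions
\begin{equation}\label{eq:F}
F^i=\Delta_i\,\chi(t_i)^2\prod_{l\ne i}g(t_l)
\end{equation}
give accuracy $\eta^{1-o(1)}$, and $\mathcal D\asymp\prod_lg(t_l)$. It remains to choose $S_i$ and $\Delta_i$, and to count neurons.

\emph{General $p$.} Let $S_i$ be a Riemann sum of $\phi(x-x_i)$, where $\phi$ is a polynomial that approximates $|\cdot|^p$ from above on a fixed interval. By H\"older continuity and Jackson's theorem, the number of nodes and the degree of $\phi$ can be taken to be $\eta^{-O(1)}$. For $\Delta_i$ we use
\[
S^{1/p}=\frac{\sin(\pi/p)}\pi\int_{-\infty}^\infty\frac{Se^{v/p}}{S+e^v}\,dv .
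\]
Uniformly for bounded $S\ge0$, the integrand is analytic and exponentially decaying in the strip $|\mathrm{Im}\,v|\le\pi/2$. The trapezoidal rule with step $1/L$ thus has error $O(e^{-\pi^2L})$ \cite{Ste}, and truncation to $|v|\le CL$ adds $O(\eta)$. The result is a rational function of degree $O(L^2)$, whose denominator $\prod_{|j|\le CL^2}(S+e^{j/L})$ lies between $e^{-O(L^3)}$ and $e^{O(L^3)}$.

Multiply all the $F^i$ by the product of these denominators at $S_1,\dots,S_n$. The quotients do not change, and $\log\kappa=O(L^3)$. Each $F^i$ is now a polynomial of degree $O(L^2)$ in $S_1,\dots,S_n$. On expanding, it becomes a sum of $\eta^{-O(L^2)}$ polynomials, each of degree $\eta^{-O(1)}$ in $O(L^2)$ point values. Hence $\log N=O(L^3)$.

\emph{The case $p=2$.} Put $a=2s/d$. The piecewise polynomial wavelets of \cite{Alp} form an orthonormal basis $(\psi_\alpha)_{\alpha\ge1}$ of $L^2(\Omega)$ with $\langle y,\psi_\alpha\rangle^2\le C\alpha^{-1-a}\|y\|_{C^s}^2$. For $\alpha\le k$, let $c_{i\alpha}(x)$ be a quadrature approximation of $\langle x-x_i,\psi_\alpha\rangle$. With $k$ and the number of nodes both $\eta^{-O(1)}$, we can arrange that
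\begin{equation}\label{eq:box}
c_{i\alpha}^2\le C\alpha^{-1-a}\qquad(i\le n,\ \alpha\le k)
\end{equation}
and that $S_i=\sum_\alpha c_{i\alpha}^2$ equals $\Phi_i+O(\eta^2)$. The Euclidean norm on $\mathbb R^k$ is, up to a factor $1+\eta$, a sum of $O(k\eta^{-2}L)$ absolute values of linear forms \cite{FLM}. Approximating these by polynomials, we may take $\Delta_i$ to be a sum of $\eta^{-O(1)}$ ridge polynomials of degree $\eta^{-O(1)}$.

By $(M_m)$ and compactness, there is $c_0>0$ such that at every point of $\mathbb K$ at most $m$ of the $|t_l|$ are below $c_0$. Lemma~\ref{lem:newman} then gives
\begin{equation}\label{eq:Drange}
e^{-(\frac m{3\pi^2}+o(1))L^3}\le\mathcal D\le e^{o(L^3)},
\end{equation}
which is the bound on $\kappa$.

To bound the width we keep the large terms of \eqref{eq:F} and sample the rest, as in \cite{DT,Pis}. The factor multiplying $\Delta_i$ is a sum of $2^{n-1}$ products, each of $M'=2nM$ factors $z_j\pm t_l$. Each such factor is a sum of quadratic ridge polynomials indexed by $\alpha\le k$, the constant being absorbed in the first. On the box \eqref{eq:box}, the term with index $\alpha$ is bounded by $Ce^{\sqrt L}\alpha^{-1-a}$. Expanding, we get a sum $\sum_Ib_I\Theta_I$, where $b_I>0$ and $\Theta_I$ is a product of $M'$ quadratic ridge polynomials bounded by $1$ on the box. For fixed $q\in(\frac1{1+a},1)$,
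\[
\sum_Ib_I^q\le2^{n-1}\Big((Ce^{\sqrt L})^q\sum_{\alpha\ge1}\alpha^{-(1+a)q}\Big)^{M'}=e^{o(L^3)}.
\]

Keep the $J$ terms with the largest $b_I$, where $\log J=O(L^3)$. The remaining coefficients have sum $b\le J^{1-1/q}e^{o(L^3)}$. Replace their contribution by $b$ times the average of $J$ independent $\Theta_I$, drawn with probabilities $b_I/b$. After the box is rescaled to a unit cube, the $\Theta_I$ are $O(M')$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on a net of mesh $1/(M'J)$, which has $(CM'J)^{nk}$ points. It yields a choice with uniform error at most
\[
Cb\sqrt{nk\log(CM'J)/J}\le J^{1/2-1/q}e^{o(L^3)}.
\]
By \eqref{eq:Drange}, this error is below $\eta\inf\mathcal D$ for some $J$ with
\[
\log J=\Big(\frac m{3\pi^2(1/q-1/2)}+o(1)\Big)L^3 .
\]
The accuracy and the bound on $\kappa$ are then preserved.

Each of the at most $2J$ surviving terms is a sum of $\binom{3M'}{M'}=e^{O(L^2)}$ ridge polynomials. After multiplication by $\Delta_i$, each of these becomes a sum of $\eta^{-O(1)}$ polynomials of degree $\eta^{-O(1)}$ in two functionals. Hence $N\le Je^{O(L^2)}$. Letting $1/q$ increase to $1+a$ completes the proof.
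\end{proof}

The construction for $p=2$ is summarized in Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{A single hidden layer realization of $P_n$ in $L^2$.}\label{algo}
\begin{algorithmic}[1]
\Require Centers $x_i$, radius $\epsilon$ and accuracy $\eta$
\Ensure Networks $F^1,\dots,F^n$ of width $\exp(O(\log^3(1/\eta)))$
\State Approximate $\|x-x_i\|_2^2$ by a sum $S_i$ of squared wavelet coefficients
\State Approximate $\epsilon-\sqrt{S_i}$ by a sum $\Delta_i$ of ridge polynomials
\State Expand $\chi(t_i)^2\prod_{l\ne i}g(t_l)$, keep the $J$ largest terms and sample $J$ others
\State Multiply by $\Delta_i$ and write the result as a sum of ridge polynomials
\State Replace each ridge polynomial by finite differences of $\sigma$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:two}
By Jackson's theorem, $(\epsilon-S^{1/p})_+$ is within $\eta$ of a polynomial of degree $\eta^{-O(1)}$ on a fixed interval. Composing this polynomial with $S_i$ approximates $\mu_i$ with two hidden layers and $\eta^{-O(1)}$ neurons. Expanding the composition gives a single hidden layer of width $\exp(\eta^{-O(1)})$. In both cases $\kappa$ is bounded.
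\end{remark}

\section{Examples}\label{sec:ex}

Consider first two centers in $L^2$, one of whose spheres meets $B_\rho$. By Remark~\ref{rem:T}, both $(T_1)$ and $(M_1)$ hold. The constant $A'=1/(3\pi^2)$ of Theorem~\ref{thm:lower} then coincides with the constant for $\kappa$ in Theorem~\ref{thm:upper}. Together with Remark~\ref{rem:two}, this gives Table~\ref{tab} for every fixed small $\delta>0$.

\begin{table}[ht]
\caption{Least number of neurons for two centers in $L^2$, with $L=\log(1/\eta)$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c c c}
\hline
Hidden layers & Permitted range & Neurons\\
\hline
one & $\log\kappa\le(\frac1{3\pi^2}-\delta)L^3$ & $\exp(\eta^{-\Theta(1)})$\\
one & $\log\kappa\le(\frac1{3\pi^2}+\delta)L^3$ & $\exp(\Theta(L^3))$\\
one & $\log\kappa\le\exp(L^2)$ & $\exp(\Theta(L^3))$\\
two & $\kappa=O(1)$ & $\eta^{-O(1)}$\\
\hline
\end{tabular}
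\end{table}

Every value of $m$ occurs as well. Take smooth orthonormal functions $e_1,\dots,e_{m+1}$, and put $\epsilon=3\rho$, $x_i=\epsilon e_i$ for $i\le m$, and $x_{m+1}=\rho e_{m+1}$. The last open ball contains $\mathbb K$, and the other $m$ spheres cross transversally at $0$. Whenever $p=2$ and both $(T_m)$ and $(M_m)$ hold, as they do here, the infimum over realizations of accuracy $\eta$ satisfies
\[
\frac{8md}{27\pi^2(4s+3d)}-o(1)\le\frac{\log\inf N\log(2\kappa)}{\log^3(1/\eta)}\le\frac{2md}{3\pi^2(4s+d)}+o(1).
\]
The ratio of the two constants is less than $27/4$ for all $m$, $s$ and $d$. In particular, greater smoothness of the inputs lowers the constant, but no finite smoothness changes the power $3$.

Two questions remain open: the exact constant in the last display, and whether the factor $\log(2\kappa)$ can be removed from Theorem~\ref{thm:lower}(a). As it stands, that theorem shows that a realization of polynomial width would need $\kappa\ge\exp\exp((A-o(1))L^3)$. We also note that the lower bounds concern the computation of $P_n$ by networks with a linear output layer. They do not apply to networks with a further nonlinear layer, or to a trained operator model whose encoder need not approximate $P_n$.

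\end{document}
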